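\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\sg}{\mathrm{sg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{Statistical Limits of Adversarial Robustness in Binary Classification\\ with Correlated Non-Gaussian Features}
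\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Precise analyses of adversarial training describe particular linear estimators, usually on Gaussian data. They do not say how much robustness the data allow. We determine the smallest adversarial test error of any learning rule for a two-class location mixture with a random mean, when the sample size is proportional to the dimension. The noise may be non-Gaussian, non-log-concave and dependent across features, provided it is smooth and satisfies a Poincar\'e inequality. The attack set may be any symmetric convex set of bounded Euclidean radius, which includes $\ell_\infty$ and $\ell_2$ attacks at their natural scales. The optimal error is $Q(\rho)+o(1)$, where $\rho^2$ is the least Fisher information that the adversary can leave by transporting the noise. For $\ell_2$ attacks, $\rho$ is an explicit functional of the spectrum of the Langevin generator of the noise. We also find the exact limit for linear rules, and show that linear adversarial training falls strictly short of the optimum for a broad class of non-Gaussian features, whatever the loss, regularizer and training budget.
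\end{abstract}

\section{Introduction}
Adversarial training fits a classifier to worst-case perturbations of its training set. For a linear classifier and samples $(x_i,y_i)\in\R^n\times\{\pm1\}$, it solves
\begin{equation}\label{eq:at}
\min_{w\in\R^n}\ \frac1m\sum_{i=1}^m\max_{d\in K_{\rm tr}}\mathcal L\big(y_i\ip{x_i+d}{w}\big)+r|w|^2 .
\end{equation}
Taheri, Pedarsani and Thrampoulidis \cite{TPT20} computed the adversarial test error of \eqref{eq:at} for correlated Gaussian features and $\ell_q$ attacks, in the limit $m/n\to\delta$. For Gaussian mixtures they compared it with the Bayes adversarial error. They asked about the statistical limits at a given $\delta$, about non-Gaussian data, and about attacks other than $\ell_q$ balls.

Each of these questions needs a benchmark: the least adversarial error that can be reached from $\delta n$ samples. For Gaussian classes with known means this is understood, because the best attack is a translation and the best classifier is a halfspace \cite{BCM19}. Both facts fail for other noise laws. One then has to optimize over all subsets of $\R^n$, and with dependent features the problem does not split into one-dimensional pieces.

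This paper finds the benchmark for the generative model. Our contributions are the following.

\noindent$\bullet$~We obtain the exact asymptotic adversarial error of the best learning rule, with no restriction on the classifier it outputs (Theorem \ref{thm:main}). One formula covers dependent non-Gaussian noise, correlated priors and general convex attack sets.

\noindent$\bullet$~We obtain the exact error of the best linear rule, and conditions under which it does or does not match the optimum (Theorem \ref{thm:lin}). This gives a lower bound for every instance of \eqref{eq:at}.

\noindent$\bullet$~For $\ell_2$ attacks we reduce the formula to one scalar equation (Theorem \ref{thm:l2}). It has the same form as for Gaussian noise, with the spectrum of the inverse covariance replaced by that of the Langevin generator.

\subsection{Prior Works}
Sharp asymptotics for \eqref{eq:at} and its variants appear in \cite{TPT20,JS20,TVLK24,VTLK24}. The Bayes adversarial error of Gaussian classes is found in \cite{BCM19,DHHR20}, and sample-complexity rates for Gaussian classes in \cite{SST18,DWR20}. Our lower bound uses the principle of \cite{BCM19,PJ20} that an attack is a transport of the class distributions. Outside the Gaussian case, \cite{PJ20} solves several one-dimensional examples, \cite{Yu19} studies the associated transport problem for powers of two fixed distributions, and \cite{DHP22} studies $\ell_0$ attacks under general i.i.d.\ noise. None of these works determines the optimal error for dependent non-Gaussian features, even when the means are known.

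Projecting a score onto a convex set of perturbation scores is a classical idea of robust statistics; see Rieder \cite{Rie00}, who treats i.i.d.\ observations with Hellinger, total variation and contamination neighborhoods. The gradient penalty in our dual problem is related to the total variation view of adversarial training \cite{BGM23}. The idea that a Hessian of small operator norm forces Gaussian behavior comes from Chatterjee's second-order Poincar\'e inequalities \cite{Cha09}. Our main technical step shows that this property survives the nonlinear operations needed to solve the adversarial game.

\subsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\op$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|$ for the $L^2$ norm of a function or vector field. The matrix $\nabla^3V[u]$ is the derivative of $\nabla^2V$ in direction $u$. For a closed convex set $K$, $\Pi_K$ is the Euclidean projection and $h_K(w)=\max_{k\in K}\ip wk$. Finally, $Q$ is the standard Gaussian tail function.

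\section{Problem Formulation}
\subsection{Data Model}
Given a mean $\theta\in\R^n$, the training set $\Sc=\{(x_i,y_i)\}_{i\le m}$ and the test pair $(x,y)$ are i.i.d.\ from
\[
x=y\theta+\xi,\qquad y\sim{\rm Unif}\{\pm1\},\qquad \xi\sim\mu=e^{-V(x)}dx,
\]
with $y,\xi,\theta$ independent. The constant $C_0\ge1$ below does not depend on $n$.

\begin{ass}[Noise]\label{ass:noise}
For all $x,u\in\R^n$ and all smooth $F$,
\[
\|\nabla^2V(x)\|_\op\le C_0,\qquad \|\nabla^3V(x)[u]\|_F\le C_0|u|,\qquad \Var_\mu F\le C_0\,\E_\mu|\nabla F|^2 .
\]
The higher derivatives of $V$ exist and are bounded, with bounds that may depend on $n$.
\end{ass}

The second condition is also used in the sampling literature \cite{CG23}. Assumption \ref{ass:noise} holds for $\xi=A\eta$ when $A$ and $A^{-1}$ have bounded operator norm and the entries of $\eta$ are i.i.d.\ from a fixed law that satisfies it in dimension one. Examples of such laws are the Gaussian, the logistic, and a Rademacher variable plus Gaussian noise. It also holds for uniformly convex Markov random fields on graphs of bounded degree whose local potentials have uniformly bounded derivatives of each order at least two.

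Let $\Sigma=\Cov(\xi)$, and let $J=\E\nabla V\nabla V^\top=\E\nabla^2V$ be the Fisher information matrix. By the Cram\'er--Rao inequality,
\[
C_0^{-1}I\preceq\Sigma^{-1}\preceq J\preceq C_0I .
\]

\begin{ass}[Signal]\label{ass:signal}
The vector $\sqrt n\,\theta$ has density $e^{-W}$, where $W$ is smooth and even and $\nabla^2W\succeq C_0^{-1}I$.
\end{ass}
This includes the Gaussian signal in the experiments of \cite{TPT20}. Some genericity of $\theta$ is needed: if $\theta=e_1$ and the features are independent, the problem is one-dimensional and has no Gaussian limit.

\subsection{Asymptotic Regime}
We let $m,n\to\infty$ with $m/n\to\delta\in(0,\infty)$. The potentials $V,W$ and the attack set may vary arbitrarily with $n$, subject to the assumptions.

\subsection{Robust Learning}
\begin{ass}[Attack]\label{ass:attack}
The attack set $K=-K$ is deterministic, nonempty, closed and convex, and $|d|\le C_0$ for all $d\in K$.
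\end{ass}
The $\ell_q$ attack with budget $\eps>0$ is $K=\{d:\|d\|_{\ell_q}\le\eps n^{1/q-1/2}\}$, for $2\le q\le\infty$. For $q=2,\infty$ this is the scaling of \cite{TPT20}. Weighted norms, group norms, spectral norms and frequency-restricted attacks are also covered.

A \emph{learning rule} is any measurable, possibly randomized, map from $\Sc$ to a classifier $f_\Sc:\R^n\to\{\pm1\}$. It may depend on $V$, $W$ and $K$. We study
\[
\Ec_n^\star=\inf_{\rm rules}\ \Pro\big(\exists\, d\in K:\ f_\Sc(x+d)\ne y\big),
\]
where the probability includes $\theta$ and $\Sc$. We write $\Ec_n^\lin$ for the infimum over rules that output affine classifiers $\sign(\ip wx+w_0)$.

\section{Statistical Limits for General Perturbations}\label{sec:main}
The answer has two ingredients. The first describes what the training set reveals about $\theta$. For an independent $G\sim\mathcal N(0,I_n)$, put
\begin{equation}\label{eq:b}
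b=\E\big[\,\theta\ \big|\ \theta+(mJ)^{-1/2}G\,\big].
\end{equation}
If $\theta\sim\mathcal N(0,I/n)$ and $m=\delta n$, then $b\sim\mathcal N\big(0,\,n^{-1}\delta J(I+\delta J)^{-1}\big)$.

The second describes the adversary. For a vector field $u$ on $\R^n$, let
\[
\D u=\ip{u}{\nabla V}-\operatorname{div}u,\qquad\text{so that}\qquad \E_\mu[g\,\D u]=\E_\mu\ip{\nabla g}{u}.
\]
The function $\D u$ is the score of an infinitesimal transport of $\mu$ along $u$. Define
\begin{equation}\label{eq:rho}
\rho_K(a)=\inf\big\{\|\D(a-z)\|_{L^2(\mu)}:\ z:\R^n\to K\text{ Lipschitz}\big\},\qquad \rho_n^2=\E\,\rho_K(b)^2 .
\end{equation}
This is a convex least-squares problem. The function $\rho_K$ is $\sqrt{C_0}$-Lipschitz, since $\|\D a\|^2=a^\top Ja$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:noise}--\ref{ass:attack},
\[
\Ec_n^\star=Q(\rho_n)+o(1).
\]
If $\theta$ is revealed to the learner, the same formula holds with $b=\theta$.
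\end{theorem}

Integration by parts gives, for every $g\in H^1(\mu)$, the dual bound
\begin{equation}\label{eq:dual}
\E_\mu\big[\ip a{\nabla g}-h_K(\nabla g)\big]\le\rho_K(a)\,\|g\|_{L^2(\mu)} .
\end{equation}
The left side is the mean margin of $g$ against a linearized attack. The proof shows that \eqref{eq:dual} is asymptotically tight at $a=b$.

Next we restrict to linear $g$. Write $\ell_c(x)=\ip c{x-\E\xi}$. Let $k_b$ minimize $(b-k)^\top\Sigma^{-1}(b-k)$ over $k\in K$, and set
\begin{equation}\label{eq:lin}
c=\Sigma^{-1}(b-k_b),\qquad \rho_{n,\lin}^2=\E\,c^\top\Sigma c .
\end{equation}
Optimality of $k_b$ gives $\ip bc-h_K(c)=c^\top\Sigma c$. Taking $g=\ell_c$ in \eqref{eq:dual} and $z\equiv k_b$ in \eqref{eq:rho}, we obtain
\begin{equation}\label{eq:sandwich}
(b-k_b)^\top\Sigma^{-1}(b-k_b)\ \le\ \rho_K(b)^2\ \le\ (b-k_b)^\top J(b-k_b).
\end{equation}

\begin{theorem}\label{thm:lin}
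Under Assumptions \ref{ass:noise}--\ref{ass:attack} the following hold.
\begin{enumerate}
\item[(i)] $\Ec_n^\lin=Q(\rho_{n,\lin})+o(1)$.
\item[(ii)] $0\le\rho_n^2-\rho_{n,\lin}^2\le C\tr(J-\Sigma^{-1})/n$, with $C$ independent of $n$.
\item[(iii)] Let $K$ be an $\ell_q$ attack with $2\le q<\infty$. If $J\succeq(1+\gamma)\Sigma^{-1}$ for a fixed $\gamma>0$ and $\liminf\rho_{n,\lin}>0$, then $\liminf(\Ec_n^\lin-\Ec_n^\star)>0$.
\end{enumerate}
\end{theorem}

\subsection{Illustrations}
\paragraph{Gaussian features.} Here $J=\Sigma^{-1}$, so both inequalities in \eqref{eq:sandwich} are equalities. Theorem \ref{thm:main} becomes the formula of \cite{BCM19}, evaluated at the posterior mean.

\paragraph{Mixed non-Gaussian sources.} Let $\xi=A\eta$, where the entries of $\eta$ have variance one and Fisher information $j$. Then $J=j\Sigma^{-1}$, and $j>1$ unless the entries are Gaussian. So in the setting of part (iii), no choice of loss, regularizer or training budget makes \eqref{eq:at} optimal.

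\paragraph{An explicit $\ell_\infty$ case.} Let $A=I$, let the entries be log-concave, and let $q=\infty$. Then $c$ is $b$ soft-thresholded at $\eps/\sqrt n$. For $g=\D c$, each $\partial_ig$ is a nonnegative multiple of $c_i$, so \eqref{eq:dual} matches the upper bound in \eqref{eq:sandwich}. Hence $\rho_n=\sqrt j\,\rho_{n,\lin}$. For $\theta\sim\mathcal N(0,I/n)$ and a standard normal $Z$,
\[
\rho_n^2\longrightarrow j\,\E\Big(\sqrt{\tfrac{\delta j}{1+\delta j}}\,|Z|-\eps\Big)_+^2 .
\]

\subsection{Proof Sketch}
Complete proofs are in the appendix.

\paragraph{Reducing to a Known Mean.} Given $\Sc$, the test pair is close in total variation to $(yb+\xi,y)$. Moreover $b$ can be written as an odd, $O(n^{-1/2})$-Lipschitz function of a Gaussian vector $\zeta$. We treat $\zeta$ as a further variable.

\paragraph{Flat Fields.} We call a vector field of $(x,\zeta)$ flat if it is odd in $\zeta$ and its Jacobian has operator norm $n^{-1/2+o(1)}$ in mean square. Transport along a smoothed flat field gives an asymptotically Gaussian testing problem, and hence a lower bound on the error. For a smoothed classifier with flat gradient the linearized attack is asymptotically exact, which gives an upper bound.

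\paragraph{Closing the Gap.} The two bounds meet if each player has a flat approximate best response to a flat strategy. For the adversary this holds because $\Pi_K$ is odd and $1$-Lipschitz. For the classifier we must bound the Hessian of a score $\D v$, where $v$ need not be a gradient. We write its leading term, after smoothing, as the conditional expectation of a matrix-valued It\^o integral. This costs only a factor $\sqrt{\log n}$.

\section{Statistical Limits for $\ell_2$ Perturbations}
Let $L=\D\nabla=-\Delta+\ip{\nabla V}{\nabla}$ be the Langevin generator, a nonnegative self-adjoint operator on $L^2(\mu)$. Define a measure $\nu_n$ on $[1/C_0,\infty)$, of total mass $\E|b|^2$, by
\[
\int\varphi\,d\nu_n=\E\,\ip{\ell_b}{L\varphi(L)\ell_b}_{L^2(\mu)} .
\]
\begin{theorem}\label{thm:l2}
Let Assumptions \ref{ass:noise}--\ref{ass:signal} hold and let $K=\{|d|\le\eps\}$. If $\E|b|^2\le\eps^2$, put $\kappa_n=0$. Otherwise let $\kappa_n>0$ be the unique solution of $\int\lambda^2(\lambda+\kappa_n)^{-2}\,d\nu_n(\lambda)=\eps^2$. Then
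\[
\Ec_n^\star=Q\Bigg(\bigg[\int\frac{\kappa_n^2\,\lambda}{(\lambda+\kappa_n)^2}\,d\nu_n(\lambda)\bigg]^{1/2}\Bigg)+o(1).
\]
\end{theorem}
For Gaussian noise, $\nu_n$ is carried by the eigenvalues of $\Sigma^{-1}$. In general $\int\lambda^{-1}d\nu_n=\E\,b^\top\Sigma b$ and $\int\lambda\,d\nu_n=\E\,b^\top Jb$. The standard error depends only on the second of these moments, while the adversarial error involves the whole measure.

As an example, let $\xi$ be a rotation of i.i.d.\ standard logistic variables, with one-dimensional potential $V_1$. Conjugating $L+V_1''$ by $e^{-V_1/2}=\frac12\operatorname{sech}(x/2)$ gives $-\partial_x^2+\frac14$. Hence $\nu_n/\E|b|^2$ is the law of $\frac14+T^2$, where $T$ has density $\frac\pi2\operatorname{sech}^2(\pi t)$.

\section{Further Discussion on the Statistical Limits}
\begin{remark}[Gaussian Noise Is Least Favorable]
Replace $\mu$ by $\mathcal N(0,\Sigma)$. Since $J^{-1}\preceq\Sigma$, this adds independent noise to the observation in \eqref{eq:b}, so the new posterior mean is a conditional expectation of $b$. Squared distance to $K$ is convex. By Jensen's inequality and \eqref{eq:sandwich}, the Gaussian value of $\rho_n$ is at most $\rho_{n,\lin}\le\rho_n$. Thus for a given covariance, Gaussian noise has asymptotically the largest optimal error, for every $\delta$ and every attack set.
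\end{remark}

\begin{remark}[On Universality]
It is conjectured in \cite{TPT20} that the error of \eqref{eq:at} keeps its Gaussian value for sub-Gaussian data; see \cite{MS22} for such results on standard ERM. Our theorems do not contradict this. They show that the optimal error is not universal, so Gaussian behavior of an estimator on non-Gaussian data can be a sign of lost information.
\end{remark}

\begin{remark}[On Tuning the Training Budget]
Let $\mu=\mathcal N(0,I)$ and $\theta\sim\mathcal N(0,I/n)$. The posterior mean is $b=\sum_iy_ix_i/(m+n)$. With $\mathcal L(t)=-t$, $r>0$ and $K_{\rm tr}=(1+n/m)K$, the solution of \eqref{eq:at} is a positive multiple of $b-\Pi_Kb$. This is the vector $c$ of \eqref{eq:lin}, so it attains $\Ec_n^\star$ asymptotically when $\liminf\rho_n>0$. This agrees with the finding of \cite{TPT20} that the best training budget typically exceeds the test budget and decreases with $\delta$.
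\end{remark}

\section{Conclusions and Future Directions}
We determined the optimal adversarial error, over all rules and over linear rules, for balanced location mixtures with smooth dependent noise. For general $K$ the answer is a convex variational problem, and for $\ell_2$ attacks it is a scalar equation. Several questions remain open. Our optimal rule uses the noise law and the prior, and we make no claim about its running time. Attacks in $\ell_q$ with $q<2$ have unbounded Euclidean radius at their natural scale and are not covered. Neither is the discriminative model of \cite{TPT20}.

\appendix
\section*{Appendix}
Constants $C$ do not depend on $n$. Unless stated otherwise, they do not depend on the smoothing times either.

\section{Flat Vector Fields}
\subsection{The Langevin Semigroup}
Let $\zeta\sim\mathcal N(0,I_{2n})$ be independent of $\xi$, and let $\bar\mu$ be the law of $(\xi,\zeta)$ on $\R^{3n}$. Its potential $\bar V(x,\zeta)=V(x)+|\zeta|^2/2+{\rm const}$ again satisfies Assumption \ref{ass:noise}. Norms and inner products of functions are taken in $L^2(\bar\mu)$.

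A \emph{field} is a map $\R^{3n}\to\R^n$, padded with zeros when needed. The operators $\D$ and $\nabla_x$ act on $x$, and $\nabla$ acts on all variables. For each $n$, our functions and fields are locally Lipschitz with derivatives of polynomial growth. \emph{Smooth} means that derivatives of all orders have polynomial growth. These conditions justify the differentiations and integrations by parts below.

Let $dX_t=-\nabla\bar V(X_t)dt+\sqrt2\,dB_t$, with semigroup $P_t=e^{-t\bar L}$. It acts entrywise on vectors and matrices, and its output is smooth for $t>0$. Let $P^x_t=e^{-tL}$ be the semigroup that moves only $x$. The Jacobian $Y_t$ of $X_t$ with respect to $X_0$ is block diagonal and solves $\dot Y_t=-\nabla^2\bar V(X_t)Y_t$. Differentiating this equation and applying Gr\"onwall's inequality gives, for $t\le1$ and $|e|=1$,
\begin{equation}\label{eq:jac}
\|Y_t-I\|_\op\le Ct,\qquad\|\partial_eY_t\|_F\le Ct .
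\end{equation}
We use the following standard facts for $0<s,t\le1$. The expectations in \eqref{eq:bismut} and the variance in \eqref{eq:locP} are conditional on $X_0$.
\begin{gather}
\nabla P_tF=\E[Y_t^\top\nabla F(X_t)]=\E[F(X_t)M_t],\qquad M_t=\frac1{\sqrt2\,t}\int_0^tY_r^\top dB_r,\label{eq:bismut}\\
\Var F(X_t)\le Ct\,P_t|\nabla F|^2,\label{eq:locP}\\
|P^x_tF(x',\zeta)|^2\le e^{C|x-x'|^2/t}\,P^x_t(F^2)(x,\zeta),\label{eq:harnack}\\
\|F-P_tF\|\le\sqrt t\,\|\nabla F\|,\qquad\|\nabla P_tF\|\le t^{-1/2}\|F\|,\qquad\|(P_{s+t}-P_s)F\|\le(t/s)\|F\|.\label{eq:spec}
\end{gather}
These are the Bismut formula \cite{EL94}, the local Poincar\'e inequality \cite[\S4.7]{BGL14}, Wang's Harnack inequality \cite{Wan97}, and consequences of the spectral theorem. The constants depend only on $C_0$. The analogues of \eqref{eq:bismut} and \eqref{eq:spec} hold for $P^x_t$ and $\nabla_x$.

Let $\|H\|_\sg$ be the least $\sigma$ such that $\E e^{\lambda H}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$. This is a norm, and conditional expectation contracts it.

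\begin{lemma}\label{lem:div}
For a field $w$, $0<t\le1$ and $X_0\sim\bar\mu$,
\begin{equation}\label{eq:rep}
(P_t\D w)(X_t)=\E\big[\ip{w(X_0)}{M_t}\,\big|\,X_t\big].
\end{equation}
Moreover,
\[
\|\D P_tw-P_t\D w\|\le C\sqrt t\,\|w\|,\qquad\|\D P_tw\|\le Ct^{-1/2}\|w\|,\qquad\|\D P_tw\|_\sg\le Ct^{-1/2}\sup|w| .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:bismut}, $\ip F{P_t\D w}=\E\ip{\nabla_xP_tF}w=\E[F(X_t)\ip{w(X_0)}{M_t}]$ for all $F$. This proves \eqref{eq:rep}. The stochastic integral $\ip{w(X_0)}{M_t}$ has quadratic variation at most $C|w(X_0)|^2/t$. Hence
\[
\|P_t\D w\|\le Ct^{-1/2}\|w\|,\qquad \|P_t\D w\|_\sg\le Ct^{-1/2}\sup|w| .
\]
The adjoint of $\nabla_x\bar L=(\bar L+\nabla^2V)\nabla_x$ is $\bar L\D=\D(\bar L+\nabla^2V)$. Differentiating $r\mapsto P_{t-r}\D P_rw$ therefore gives
\[
\D P_tw=P_t\D w+\int_0^tP_{t-r}\D(\nabla^2V\,P_rw)\,dr .
\]
Apply the two preceding bounds to each term and integrate $(t-r)^{-1/2}$.
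\end{proof}

\subsection{Flatness and Its Preservation}
We need the noncommutative Khintchine inequality for It\^o integrals. The usual moment proof \cite{vH17} applies.

\begin{lemma}\label{lem:nck}
Let $Z_t=\sum_j\int_0^tA_j(r)\,dB_r^j$, where the $A_j(r)$ are adapted symmetric $N\times N$ matrices with $\sum_jA_j(r)^2\preceq\sigma^2I$. Then $\E\|Z_t\|_\op^2\le C\sigma^2t\log(2N)$.
\end{lemma}
\begin{proof}
For symmetric $Z,A$ and $0\le i\le 2p-2$, diagonalizing $Z$ and using Young's inequality gives $\tr(Z^iAZ^{2p-2-i}A)\le\tr(Z^{2p-2}A^2)$. It\^o's formula then yields $\frac d{dt}\E\tr Z_t^{2p}\le p(2p-1)\sigma^2\,\E\tr Z_t^{2p-2}$. By induction, $\E\tr Z_t^{2p}\le N(2p\sigma^2t)^p$. Take $p=\lceil\log(2N)\rceil$.
\end{proof}

For a matrix-valued function $A$, let $\|A\|_{2,\op}=(\E\|A\|_\op^2)^{1/2}$. For a field $w$, let $[w]=\|\nabla w\|_{2,\op}$. A sequence of fields $w=w_n$ is \emph{flat} if
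\[
w(x,-\zeta)=-w(x,\zeta),\qquad\|w\|=O(1),\qquad[w]\le n^{-1/2+o(1)} .
\]
It is \emph{bounded} if $\sup|w|=O(1)$. A sequence of functions $F$ is flat if $F$ is odd in $\zeta$, $\|F\|=O(1)$, and $\nabla_xF$ is flat.

\begin{lemma}\label{lem:flat}
\begin{enumerate}
\item[(a)] Flat fields form a vector space that is preserved by $P_t$ and by $\Pi_K$.
\item[(b)] If $w$ is flat, and $u$ is flat and bounded, then $|w|$, $h_K(w)$ and $\ip uw$ have variance $o(1)$.
\item[(c)] If $w$ is odd in $\zeta$, then $\|\nabla^3V[w]\|_{2,\op}\le C\sqrt{\log n}\,[w]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The semigroup commutes with $\zeta\mapsto-\zeta$, and $\|\nabla P_tw\|_\op\le e^{C_0t}P_t\|\nabla w\|_\op$ by \eqref{eq:bismut}. The map $\Pi_K$ is odd and $1$-Lipschitz.

(b) The Poincar\'e inequality handles $|w|$ and $h_K(w)$. Let $w'$ be the projection of $w$ onto a centered ball of fixed radius larger than $\limsup\E|w|$. Since $|w|$ concentrates, $\|w-w'\|\to0$. Finally, $\Var\ip u{w'}=O([u]^2+[w]^2)$.

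(c) Fix $x$. The map $w(x,\cdot)$ is odd, so it has mean zero. The Maurey--Pisier inequality \cite{Pis86} states that, for convex $\Psi$ and an independent copy $\zeta'$ of $\zeta$,
\[
\E\,\Psi(w(x,\zeta))\le\E\,\Psi\big(\tfrac\pi2\nabla_\zeta w(x,\zeta)\,\zeta'\big).
\]
Take $\Psi(a)=\|\nabla^3V(x)[a]\|_\op^2$ and condition on $\zeta$. We obtain the Gaussian series $\sum_j\zeta'_jA_j$, with $A_j=\nabla^3V[\partial_{\zeta_j}w]$. By symmetry of $\nabla^3V$, for $|e|=1$,
\[
\sum_j|A_je|^2=\big\|\nabla^3V[e]\,\nabla_\zeta w\big\|_F^2\le C_0^2\|\nabla w\|_\op^2 .
\]
Apply Lemma \ref{lem:nck} and integrate over $(x,\zeta)$.
\end{proof}

The next proposition is the central estimate.

\begin{proposition}\label{prop:closure}
\begin{enumerate}
\item[(a)] If $F$ is smooth and flat, then $P_tF$ and $P^x_tF$ are flat, uniformly for $t$ in bounded intervals.
\item[(b)] If $z$ is a bounded flat field and $s,t\in(0,1]$ are fixed, then $P_t\D P_sz$ is a flat function.
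\end{enumerate}
\end{proposition}
\begin{proof}
Let $F$ be smooth and odd in $\zeta$. Put $w_t=\nabla_xP_tF$ and $T_t=\nabla w_t$. Differentiating the heat equation twice gives
\[
\partial_tT_t=-\bar LT_t-\nabla^2V\,T_t-T_t\,\nabla^2\bar V-\big(\nabla^3V[w_t],\,0\big).
\]
The field $w_t$ is odd in $\zeta$, and $P_t$ contracts $\|\cdot\|_{2,\op}$. By Duhamel's formula and Lemma \ref{lem:flat}(c),
\[
[w_t]\le\|P_tT_0\|_{2,\op}+C\sqrt{\log n}\int_0^t[w_r]\,dr .
\]
Since $e^{C\sqrt{\log n}}=n^{o(1)}$, Gr\"onwall's inequality gives, on bounded time intervals,
\begin{equation}\label{eq:gron}
[w_t]\le\|P_tT_0\|_{2,\op}+n^{o(1)}\int_0^t\|P_rT_0\|_{2,\op}\,dr .
\end{equation}
The same holds for $P^x_t$, with the $\zeta$ block of $\nabla^2\bar V$ replaced by zero. Together with $\|w_t\|\le e^{C_0t}\|w_0\|$, this proves (a).

For (b), let $v=P_sz$ and $F=\D v$. Lemma \ref{lem:div} and \eqref{eq:spec} bound $\|P_tF\|$ and $\|w_t\|$. By \eqref{eq:gron}, it remains to prove
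\begin{equation}\label{eq:goal}
\|P_r\nabla^2F\|_{2,\op}\le C\sqrt{\frac{\log n}{sr}}\;[z],\qquad0<r\le1 .
\end{equation}

\emph{Step 1: second derivatives of $v$.} By \eqref{eq:bismut}, $\nabla v=\E[z(X_s)M_s^\top]$, conditionally on $X_0$. Differentiate along a unit vector $e\in\R^{3n}$. Since $\partial_eM_s$ has mean zero,
\[
\partial_e\nabla v=\E\big[(\nabla z(X_s)Y_se)\,M_s^\top\big]+\E\big[(z(X_s)-\E z(X_s))\,(\partial_eM_s)^\top\big].
\]
For random vectors $\alpha,\beta$, Cauchy--Schwarz applied to each row gives $\|\E\alpha\beta^\top\|_F^2\le\E|\alpha|^2\,\|\E\beta\beta^\top\|_\op$.

Use this on the first term with $\beta=M_s$, for which $\E M_sM_s^\top\preceq(C/s)I$. Use it on the transpose of the second term with $\alpha=\partial_eM_s$. There $\E|\partial_eM_s|^2\le C$ by \eqref{eq:jac}, and $\|\Cov z(X_s)\|_\op\le CP_s\|\nabla z\|_\op^2$ by \eqref{eq:locP}. We obtain the pointwise bound
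\begin{equation}\label{eq:second}
\Big\|\sum_{l=1}^n(\nabla^2v_l)^2\Big\|_\op=\sup_{|e|=1}\|\partial_e\nabla v\|_F^2\le\frac Cs\,P_s\|\nabla z\|_\op^2 .
\end{equation}

\emph{Step 2: the Hessian of $F$.} Direct differentiation gives
\[
\partial_i\partial_jF=\D(\partial_i\partial_jv)+(\nabla^2\bar V\,\partial_iv)_j+(\nabla^2\bar V\,\partial_jv)_i+\nabla^3\bar V[v]_{ij}.
\]
By Lemma \ref{lem:flat}, the last three terms form a matrix with $\|\cdot\|_{2,\op}$ norm at most $C\sqrt{\log n}\,[z]$. Let $R$ be the matrix formed by the first term. Applying \eqref{eq:rep} to each entry,
\[
(P_rR)(X_r)=\E\Big[\sum_{l=1}^n\nabla^2v_l(X_0)\,(M_r)_l\ \Big|\ X_r\Big].
\]
Given $X_0$, the sum is an It\^o integral over $[0,r]$ with coefficients $A_j(\tau)=(\sqrt2\,r)^{-1}\sum_l(Y_\tau)_{jl}\nabla^2v_l(X_0)$. Because $\|Y_\tau\|_\op\le C$,
\[
\sum_jA_j(\tau)^2\preceq Cr^{-2}\sum_l\big(\nabla^2v_l(X_0)\big)^2 .
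\]
Jensen's inequality, Lemma \ref{lem:nck} and \eqref{eq:second} give $\|P_rR\|_{2,\op}^2\le C(sr)^{-1}[z]^2\log n$. This proves \eqref{eq:goal}.
\end{proof}

\section{Asymptotic Analysis with a Known Mean}\label{app:known}
\subsection{Transport Along a Flat Field}
Call a field $u$ \emph{regular} if it is bounded, flat and smooth, has a bounded Jacobian for each $n$, and its score $H=\D u$ has two further properties:
\begin{itemize}
\item $\|H\|_\sg=O(1)$;
\item for every $\eta>0$ there is a smooth flat function $F$ with $\limsup\|H-F\|\le\eta$.
\end{itemize}
Let $\Phi_t$ be the flow of $u$, which leaves $\zeta$ fixed. Let $r_t$ be the density of $\Phi_t(\xi,\zeta)$ with respect to $\bar\mu$.

\begin{lemma}\label{lem:lan}
If $u$ is regular, then $\sup_{|t|\le1}\|r_t\|=O(1)$. Along any subsequence on which $\|H\|\to\sigma$,
\[
H\Rightarrow\mathcal N(0,\sigma^2),\qquad\tfrac12\E\min(r_1,r_{-1})\to Q(\sigma).
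\]
\end{lemma}
\begin{proof}
Constants here may depend on the sequence $u$. The continuity equation gives
\[
\log r_t=\int_0^tH\circ\Phi_{-s}\,ds .
\]
We first bound $\Lambda=\sup_{|t|\le1}\E r_t^2$, by an argument of Cruzeiro \cite{Cru83}. Taylor's formula and $\E e^{V(\xi)-V(\xi-a)}=1$ give
\begin{equation}\label{eq:sgV}
\E e^{\ip a{\nabla V(\xi)}}\le e^{C_0|a|^2/2}.
\end{equation}
For fixed $n$, a change of variables gives $r_t\le C_ne^{C|\nabla V|}$, so $\Lambda<\infty$. By Jensen's inequality and Cauchy--Schwarz,
\[
\E r_t^2\le\sup_{|s|\le1}\E\big[e^{2tH}r_s\big]\le\big(\E e^{4tH}\big)^{1/2}\Lambda^{1/2}.
\]
Hence $\Lambda\le C$, and $\E|\varphi\circ\Phi_s|\le C\|\varphi\|$ for all $\varphi$ and all $|s|\le1$.

Choose a smooth flat $F$ with $\limsup\|H-F\|\le\eta$, and put $\Gamma=\ip u{\nabla_xF}$. Then $F\circ\Phi_{-s}=F-\int_0^s\Gamma\circ\Phi_{-r}\,dr$. Also $\E\Gamma=\ip HF$, and $\Var\Gamma\to0$ by Lemma \ref{lem:flat}(b). It follows that
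\[
\limsup\E\big|\log r_t-tH+t^2\sigma^2/2\big|\le C\eta .
\]
Since $\eta$ is arbitrary, $r_t-e^{tH-t^2\sigma^2/2}\to0$ in probability. Both terms are bounded in $L^2$, so the convergence holds in $L^1$. Thus $\E e^{tH}\to e^{t^2\sigma^2/2}$ for $|t|\le1$, which gives the normal limit. Finally, $\frac12\E\min(r_1,r_{-1})\to\frac12\E e^{-\sigma|Z|-\sigma^2/2}=Q(\sigma)$ for a standard normal $Z$.
\end{proof}

\subsection{The Value of the Game}
In this subsection $b=b(\zeta)$ is odd, bounded and $O(n^{-1/2})$-Lipschitz, with bounded derivatives of all orders for each $n$. In the \emph{known-mean model} the test point is $x=yb(\zeta)+\xi$. The classifier may depend on $\zeta$, and on side information that is independent of $(y,\xi)$ given $\zeta$.

\begin{proposition}\label{prop:known}
The optimal adversarial error in the known-mean model is $Q(\rho_n)+o(1)$, where $\rho_n^2=\E\rho_K(b)^2$.
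\end{proposition}
\begin{proof}
It suffices to prove this along an arbitrary free ultrafilter on $\mathbb N$. Below, $\lim$ denotes the limit along that ultrafilter.

\emph{Step 1: admissible attacks.} Call $v$ \emph{admissible} if it is a finite convex combination of fields $P_sz$, with each $z$ flat and $K$-valued. The weights and the times $s\in(0,1]$ must not depend on $n$. Admissible fields are flat and $K$-valued. They form a convex set that contains $0$ and is preserved by $P_t$. Put
\[
H_v=\D(b-v),\qquad\rho=\inf_{v\text{ admissible}}\lim\|H_v\| .
\]
The function $\D b=\ip b{\nabla V}$ has $x$-gradient $\nabla^2V\,b$, so it is flat by Lemma \ref{lem:flat}(c). Its $\zeta$-gradient has norm at most $C|\nabla V|/\sqrt n$, so $\|\nabla\D b\|\le C$. By \eqref{eq:spec} and Lemma \ref{lem:div},
\begin{equation}\label{eq:comm}
\|P_t\D b-\D b\|\le C\sqrt t,\qquad\|P_tH_v-H_{P_tv}\|\le C\sqrt t,
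\end{equation}
with $C$ independent of $v$.

We claim that $b-v$ is regular. Its Jacobian is bounded for each $n$ by \eqref{eq:bismut}. The sub-Gaussian bound follows from \eqref{eq:sgV} and Lemma \ref{lem:div}. The function $P_tH_v$ is flat by Proposition \ref{prop:closure}. For each term $P_sz$ of $v$,
\[
\|\D(P_t-I)P_sz\|=\|\D P_{s/2}(P_{s/2+t}-P_{s/2})z\|\le Cts^{-3/2}.
\]
With \eqref{eq:comm}, this gives $\|P_tH_v-H_v\|\to0$ as $t\to0$, uniformly in $n$. The claim follows.

\emph{Step 2: the lower bound.} Let $v$ be admissible and let $\Phi$ be the flow of $b-v$. The adversary moves $yb+\xi$ to the $x$-component of $\Phi_y(\xi,\zeta)$. The displacement is $-\int_0^yv(\Phi_s(\xi,\zeta))\,ds$, which lies in $K$ by convexity and symmetry. Given $y$, the attacked point and $\zeta$ have joint density $r_y$. Every classifier therefore errs with probability at least $\frac12\E\min(r_1,r_{-1})$. By Lemma \ref{lem:lan}, the limiting optimal error is at least $Q(\rho)$.

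\emph{Step 3: a flat dual certificate.} Fix $t\in(0,1]$, and choose an admissible $v$ such that $H=H_v$ satisfies $\lim\|H\|^2\le\rho^2+t^2$. Define
\[
F=P_tH,\qquad w=\nabla_xF,\qquad z=\Pi_K(w/\sqrt t),\qquad v'=P_tz .
\]
By Proposition \ref{prop:closure} and Lemma \ref{lem:flat}(a), $w$ and $z$ are flat. Hence $v'$ is admissible, and for $\lambda\in(0,1]$,
\[
\rho^2\le\lim\|H-\lambda\D(v'-v)\|^2 .
\]
We have $\lim\|\D v\|\le\lim(\|\D b\|+\|H\|)\le C$, and $\|\D v'\|\le Ct^{-1/2}$ by Lemma \ref{lem:div}. Expanding the square with $\lambda=t^{3/2}$ gives
\begin{equation}\label{eq:foc}
\lim\ip H{\D v'}\le\lim\ip H{\D v}+C\sqrt t .
\end{equation}
Pointwise, $z$ maximizes $\ip wk-\sqrt t\,|k|^2/2$ over $k\in K$. Thus $h_K(w)\le\ip wz+C\sqrt t$, and by Lemma \ref{lem:div},
\[
\E h_K(w)\le\ip H{P_t\D z}+C\sqrt t\le\ip H{\D v'}+C\sqrt t\,(1+\|H\|).
\]
By \eqref{eq:comm}, $\E\ip bw=\ip H{P_t\D b}\ge\ip H{\D b}-C\sqrt t\,\|H\|$. Write $\psi(w)=\ip bw-h_K(w)$. Combining these two bounds with \eqref{eq:foc} and $\ip H{\D b-\D v}=\|H\|^2$, we obtain
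\begin{equation}\label{eq:cert}
\lim\E\psi(w)\ge\rho^2-C\sqrt t,\qquad\lim\|F\|^2\le\rho^2+t^2 .
\end{equation}

\emph{Step 4: identifying $\rho$.} For each $\zeta$, an admissible field is feasible in \eqref{eq:rho}. Hence $\lim\rho_n\le\rho$. By \eqref{eq:dual} and Cauchy--Schwarz in $\zeta$, $\E\psi(w)\le\rho_n\|F\|$. Letting $t\to0$ in \eqref{eq:cert} gives $\rho^2\le\rho\lim\rho_n$. So $\lim\rho_n=\rho$.

\emph{Step 5: the upper bound.} If $\rho=0$, a constant classifier has error $1/2=Q(0)$. Suppose $\rho>0$. Put $s=t^2$ and use the classifier $\sign g$, where $g=P^x_sF$.

For fixed $\zeta$, the function $\psi$ is concave and $C$-Lipschitz. By \eqref{eq:bismut}, \eqref{eq:jac} and Jensen's inequality, we have pointwise
\[
\psi(\nabla_xg)\ge P^x_s\,\Xi,\qquad\Xi:=\psi(w)-Cs|w| .
\]
By Lemma \ref{lem:flat}(b), $\Var\Xi\to0$. For any fixed radius $R$, \eqref{eq:harnack} then gives
\[
\E\sup_{|e|\le R}\big|P^x_s\Xi(\xi+e,\zeta)-\E\Xi\big|^2\le e^{CR^2/s}\Var\Xi\to0 .
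\]
For every $d\in K$ we have $y\ip{\nabla_xg}{yb+d}\ge\psi(\nabla_xg)$. Integrating along the segment from $\xi$ to $\xi+yb+d$ gives
\[
\inf_{d\in K}y\,g(\xi+yb+d,\zeta)\ge y\,g(\xi,\zeta)+\E\Xi-o_P(1).
\]
By \eqref{eq:spec}, $\lim\|w\|\le Ct^{-1/2}$. Hence $\lim\E\Xi\ge\rho^2-C\sqrt t$ and $\lim\|g-F\|\le C\sqrt t$.

Put $H'=H_{P_tv}$. By \eqref{eq:comm}, $\lim\|g-H'\|\le C\sqrt t$. By Lemma \ref{lem:lan}, $H'$ is asymptotically $\mathcal N(0,\sigma'^2)$, where $\rho\le\sigma'\le\rho+C\sqrt t$. For small $t$, Chebyshev's inequality for $g-H'$ bounds the limiting error by
\[
Q\big((\rho^2-2t^{1/4})/\sigma'\big)+C\sqrt t .
\]
This tends to $Q(\rho)$ as $t\to0$.
\end{proof}

\section{Learning the Mean (Proof of Theorem \ref{thm:main})}\label{app:learn}
\subsection{A Gaussian Representation of $b$}
Write $\zeta=(\zeta_1,\zeta_2)\in\R^n\times\R^n$. By Caffarelli's theorem \cite{Caf00}, the optimal transport map $\mathcal T$ from $\mathcal N(0,I)$ to $e^{-W}$ is $\sqrt{C_0}$-Lipschitz. It is odd by uniqueness. For $u\in\R^n$, let $\beta(u)$ be the mean of
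\[
\pi_u(d\theta)\propto\exp\Big(m\ip u\theta-\tfrac m2\theta^\top J\theta-W(\sqrt n\,\theta)\Big)d\theta .
\]
This measure is $(n/C_0)$-strongly log-concave, so $\Cov\pi_u\preceq(C_0/n)I$. Since $\nabla\beta=m\Cov\pi_u$, the odd map $\beta$ is $C$-Lipschitz. The vector \eqref{eq:b} has the law of
\[
b(\zeta)=\beta(U^\circ),\qquad U^\circ=n^{-1/2}J\,\mathcal T(\zeta_1)+m^{-1/2}J^{1/2}\zeta_2 .
\]
This function is odd and $O(n^{-1/2})$-Lipschitz. In particular, $|b|\le C|\zeta|/\sqrt n$.

Project $b$ onto a large fixed centered ball, and mollify it with a narrow even kernel. The result meets the conditions of Appendix \ref{app:known} and differs from $b$ by $o(1)$ in $L^2$. This changes $\rho_n$ and $\rho_{n,\lin}$ by $o(1)$, so we use the same symbol for it.

\subsection{Comparison with the Known-Mean Model}
\begin{lemma}\label{lem:reduce}
One can generate $\zeta\sim\mathcal N(0,I_{2n})$ from $\Sc$ and independent randomness so that the laws of $(\Sc,\zeta,y,y\theta+\xi)$ and $(\Sc,\zeta,y,yb(\zeta)+\xi)$ are at total variation distance $o(1)$.
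\end{lemma}
\begin{proof}
\emph{Step 1: translations.} Let $p_a(x)=e^{V(x)-V(x-a)}$ be the density of $\xi+a$ with respect to $\mu$. Put $\omega(a)^2=\E_\mu\|\nabla^3V[a]\|_\op^2$. The logarithm of $p_ap_{a'}/p_{a+a'}$ is a second difference of $V$, so
\[
\E_\mu[p_ap_{a'}]=\E\exp\Big(\int_0^1\!\!\int_0^1a^\top\nabla^2V(\xi+sa+ta')\,a'\,ds\,dt\Big)\le e^{C_0|a||a'|}.
\]
The Poincar\'e inequality gives $\Var_\mu(a^\top\nabla^2V\,a')\le C_0|a'|^2\omega(a)^2$. Hence, by Cauchy--Schwarz, for any $a''$,
\begin{equation}\label{eq:shift}
\E\big|a^\top(\nabla^2V(\xi+a'')-J)a'\big|\le\sqrt{C_0}\,e^{C_0|a''|^2/2}\,|a'|\,\omega(a).
\end{equation}
It follows that, for $|a|,|a'|\le R$,
\begin{equation}\label{eq:kernel}
\big|\E_\mu[p_ap_{a'}]-e^{a^\top Ja'}\big|\le C_R\,\omega(a).
\end{equation}
Both $\theta$ and $b$ are distributed as odd $O(n^{-1/2})$-Lipschitz functions of a Gaussian vector. By Lemma \ref{lem:flat}(c), $\E\omega(\theta)^2+\E\omega(b)^2\to0$.

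\emph{Step 2: an approximately Gaussian statistic.} Define
\[
U=\frac1m\sum_iy_i\nabla V(x_i),\qquad S=\frac1m\sum_iy_i\nabla V(\xi_i),\qquad e=U-J\theta-S .
\]
Given $\theta$, the vector $e$ is the average of the i.i.d.\ vectors $\int_0^1(\nabla^2V(\xi_i+ty_i\theta)-J)\theta\,dt$. Each has norm at most $2C_0|\theta|$, and by \eqref{eq:shift} their mean has norm $o_P(1)$. Therefore $\E|e|^2\to0$.

Let $Z=\sqrt m\,J^{-1/2}S$ and $\tau=J^{-1/2}\big(\frac1m\sum_i\nabla^2V(\xi_i)\big)J^{-1/2}$. Integration by parts gives $\E[Z\varphi(Z)]=\E[\tau\nabla\varphi(Z)]$, so $\E[\tau\,|\,Z]$ is a Stein kernel for $Z$. The Wasserstein-2 distance to the standard Gaussian is at most the Stein discrepancy \cite[Proposition 3.1]{LNP15}. Thus
\[
W_2^2\big(Z,\mathcal N(0,I)\big)\le\E\|\tau-I\|_F^2\le Cn/m .
\]
Since $S$ is independent of $\theta$, we get $W_2(U,U^\circ)\to0$. Couple $U$ and $\zeta$ so that $\E|U-U^\circ|^2\to0$, and draw $\zeta$ from its conditional law given $U$. Then $\E|\beta(U)-b(\zeta)|^2\to0$.

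\emph{Step 3: the posterior.} Let $\pi_\Sc$ be the posterior law of $\theta$. Then
\[
\nabla_\theta\log\frac{d\pi_\Sc}{d\pi_U}=\sum_iy_i\nabla V(x_i-y_i\theta)-mU+mJ\theta=-me .
\]
For an $\alpha$-strongly log-concave $\pi$, the logarithmic Sobolev and Talagrand inequalities \cite{OV00} give $W_2^2(\pi',\pi)\le\alpha^{-2}\E_{\pi'}|\nabla\log(d\pi'/d\pi)|^2$. Hence $\E W_2^2(\pi_\Sc,\pi_U)\le C\,\E|e|^2\to0$. If $a$ is conditionally independent of $\theta$ given $\Sc$, then
\[
\E\big[\ip a{\theta-\beta(U)}^2\,\big|\,\Sc,a\big]\le2|a|^2\big(W_2^2(\pi_\Sc,\pi_U)+C_0/n\big).
\]
Let $\theta'$ be a second posterior draw, so that $\theta,\theta',\zeta$ are independent given $\Sc$. The last display shows that $\theta^\top J\theta'$ and $\theta^\top Jb$ both equal $b^\top Jb+o_P(1)$.

\emph{Step 4: the test point.} Given $(\Sc,\zeta,y)$, the two test points have $\mu$-densities $\E[p_{y\theta}\,|\,\Sc,y]$ and $p_{yb}$. Their expected squared $L^2(\mu)$ distance is
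\[
\E\big[\E_\mu p_{y\theta}p_{y\theta'}-2\,\E_\mu p_{y\theta}p_{yb}+\E_\mu p_{yb}^2\big].
\]
By \eqref{eq:kernel} and Step 3, each inner expectation equals $e^{b^\top Jb}+o_P(1)$. They are uniformly integrable, because $b$ is bounded and $\limsup\E e^{\lambda|\theta|^2}<\infty$ for every fixed $\lambda$. So the distance tends to zero, and so does the total variation distance.
\end{proof}

By Lemma \ref{lem:reduce}, the error of any learning rule is within $o(1)$ of its error in the known-mean model, where $\Sc$ is side information. This holds uniformly over rules. Conversely, any classifier of the known-mean model becomes a learning rule by generating $\zeta$ from $\Sc$. Proposition \ref{prop:known} now gives $\Ec_n^\star=Q(\rho_n)+o(1)$.

If $\theta$ is revealed, take $b(\zeta)=\mathcal T(\zeta_1)/\sqrt n$ and draw $\zeta$ from its conditional law given $b(\zeta)=\theta$. Truncating and mollifying $b$ changes the test distribution by $o(1)$ in total variation, since $\E_\mu p_a^2\le e^{C_0|a|^2}$. Proposition \ref{prop:known} applies again. \qed

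\section{Linear Rules (Proof of Theorem \ref{thm:lin})}
Put $a=b-k_b=\Sigma c$. Projection in the $\Sigma^{-1}$ metric is odd and $C$-Lipschitz, so $a$ and $c$ are odd and $O(n^{-1/2})$-Lipschitz in $\zeta$.

\paragraph{Part (i).} By Lemma \ref{lem:reduce} we may work in the known-mean model. Mollifying $c$ changes it by a uniform $o(1)$, so we treat it as smooth. Fix $T>0$ and set
\[
u=\int_0^T\nabla_xP^x_t\ell_c\,dt,\qquad\text{so that}\qquad\D u=\ell_c-P^x_T\ell_c=\int_0^TP^x_t\,\D c\,dt .
\]
The field $u$ is regular by Proposition \ref{prop:closure}(a), \eqref{eq:bismut} and \eqref{eq:sgV}. Let $\eta=e^{-T/C_0}$. The Poincar\'e inequality gives $\|\D u-\ell_c\|_{L^2(\mu)}\le C\eta$ for each $\zeta$. Therefore
\[
\|\D u\|=\rho_{n,\lin}+O(\eta)+o(1),\qquad\bar u:=\E_\xi u=\E_\xi[(\xi-\E\xi)\,\D u]=a+O(\eta)+o(1).
\]

Consider a rule $\sign(\ip wx+w_0)$. We may assume $|w|=1$, since a constant classifier makes the same decision at every point. The perturbation $-yk_b$ moves the test point to $\xi+ya$. Given $\zeta$ and the side information, $\Var_\xi\ip wu\le C_0\E_\xi\|\nabla u\|_\op^2$. Together with the bound on $r_t$ in Lemma \ref{lem:lan}, this gives
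\[
\ip w{\Phi_y(\xi,\zeta)}=\ip w{\xi+y\bar u}+o_P(1)=\ip w{\xi+ya}+O(\eta)+o_P(1).
\]
The density of $\ip w\xi$ is bounded by $\E|\ip w{\nabla V}|\le\sqrt{C_0}$. So the decisions at $\xi+ya$ and at $\Phi_y(\xi,\zeta)$ differ with probability $O(\eta)+o(1)$. By Lemma \ref{lem:lan}, the latter decision is wrong with probability at least $Q(\|\D u\|)-o(1)$. Letting $T\to\infty$ proves the lower bound.

For the upper bound, the classifier $\sign\ell_c$ has worst-case margin $y\ell_c(\xi)+c^\top\Sigma c+o(1)$. The second term concentrates at $\rho_{n,\lin}^2$. The first is asymptotically $\mathcal N(0,\rho_{n,\lin}^2)$, by Lemma \ref{lem:lan} with $T\to\infty$. This gives error $Q(\rho_{n,\lin})+o(1)$ along subsequences where $\rho_{n,\lin}$ has a positive limit. Where the limit is zero, use a constant classifier.

\paragraph{Part (ii).} Use the original $b$. Since $a$ has mean zero, the Gaussian Poincar\'e inequality gives $\E aa^\top\preceq(C/n)I$. Now take expectations in \eqref{eq:sandwich}.

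\paragraph{Part (iii).} Let $p\in(1,2]$ be conjugate to $q$, so that $h_K(w)^p=\eps^pn^{p/2-1}\sum_i|w_i|^p$. For $t\in(0,1]$, put
\[
\varphi=\ell_c-\D(J^{-1}c),\qquad g=\ell_c-t\varphi .
\]
Then $\E_\xi\nabla_x\varphi=0$ and $|\nabla_x\varphi|\le C|c|$. Integration by parts gives
\[
\ip{\ell_c}\varphi=\|\varphi\|^2=\E\,c^\top(\Sigma-J^{-1})c\ge\gamma'\rho_{n,\lin}^2,\qquad\gamma'=\frac\gamma{1+\gamma}.
\]
Hence $\|g\|^2\le(1-\gamma't)\rho_{n,\lin}^2$.

Apply the inequality $|\alpha+\beta|^p\le|\alpha|^p+p|\alpha|^{p-1}\sign(\alpha)\beta+2|\beta|^p$ to each coordinate of $\nabla_xg=c-t\nabla_x\varphi$. The linear term has mean zero, so
\[
\E h_K(\nabla_xg)^p\le\E h_K(c)^p+Ct^p .
\]
Gaussian concentration gives $\E c_i^4\le C/n^2$ and $\Var h_K(c)\to0$. Since $\E|c|^2$ is bounded below, H\"older's inequality shows that $\E h_K(c)^p$ is bounded below. It follows that $\E h_K(\nabla_xg)\le\E h_K(c)+Ct^p+o(1)$. Now \eqref{eq:dual} gives, for small $t$,
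\[
\rho_n\ge\frac{\rho_{n,\lin}^2-Ct^p}{\rho_{n,\lin}\sqrt{1-\gamma't}}-o(1).
\]
Because $p>1$, a small fixed $t$ yields $\liminf(\rho_n-\rho_{n,\lin})>0$. Both sequences are bounded, so Theorem \ref{thm:main} and part (i) finish the proof. \qed

\section{Euclidean Attacks (Proof of Theorem \ref{thm:l2})}
Let $g=L(L+\kappa_n)^{-1}\ell_b$, and let $\tilde\rho_n$ be the argument of $Q$ in the theorem. The spectral theorem gives
\[
L(\ell_b-g)=\kappa_ng,\qquad\kappa_n\|g\|=\tilde\rho_n,\qquad\|\nabla_xg\|\le\eps,
\]
with equality in the last relation when $\kappa_n>0$. In that case
\[
\E\big[\ip b{\nabla_xg}-\eps|\nabla_xg|\big]\ge\E\ip{b-\nabla_xg}{\nabla_xg}=\kappa_n\|g\|^2 .
\]
So \eqref{eq:dual} gives $\rho_n\ge\tilde\rho_n$. This also holds trivially when $\kappa_n=0$.

For the converse, fix an ultrafilter and take $F$ and $w=\nabla_xF$ from \eqref{eq:cert}. That bound remains valid for the original $b$, which differs from the truncated one by $o(1)$ in $L^2$. Since $w$ is flat, $\E|w|=\|w\|+o(1)$. Therefore
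\[
\E\psi(w)=\E\ip bw-\eps\|w\|+o(1)\le\E\ip{b-\nabla_xg}w+o(1)=\kappa_n\ip gF+o(1)\le\tilde\rho_n\|F\|+o(1).
\]
Letting $t\to0$ in \eqref{eq:cert} gives $\lim\rho_n\le\lim\tilde\rho_n$. Hence $\rho_n-\tilde\rho_n\to0$, and Theorem \ref{thm:main} completes the proof. \qed

\end{document}
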